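# Smearing predictors and D-optimal samples

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample is usually selected before it is known on what scale the survey variable will be modelled. We ask which samples make the smearing predictor of a finite population total accurate whatever monotone transformation is later used. Loss is the prediction mean squared error relative to that attainable with known parameters. For normal errors, the maximum loss is finite if and only if the sample is D-optimal, in the sense that no unsampled unit has higher leverage than a sampled one. On such a sample of size $n$, with constant error variance and $p$ regression parameters including an intercept, every retransformed mean is estimated with mean squared error at most $p/n$ times the variance of the response. This extends the Kiefer–Wolfowitz bound, with its constant unchanged, to all monotone transformations. The order $p/n$ persists for Student and contaminated normal errors. Over a class containing the usual transformations we show that, for $p\le3$, the square root is least favourable and smearing is exactly minimax among all predictors. For arbitrary samples we determine when any predictor has finite maximum loss, and construct one that is minimax within a factor $1+O(\sqrt{p/n})$. All results hold in finite samples.

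**Keywords** Equivalence theorem · Leverage · Minimax · Retransformation · Smearing

## 1 Introduction

A finite population has $N$ units. Each carries a known vector of regressors and a value $Y_k$ of a survey variable, observed only if the unit belongs to a sample $s$ of size $n$. We wish to predict $T=\sum_{k=1}^N Y_k$. When $Y$ is skewed, it is common to fit a regression on a transformed scale and return to the original scale by smearing (Duan 1983): each residual in turn is added to a fitted value, and the back-transformed results are averaged.

Welsh and Wiens (2013) constructed minimax sampling designs for this predictor. Their loss comes from an upper bound in which the transformation enters only as a multiplicative factor, and they note that their designs can therefore be regarded as guarding against a class of transformations. We ask what happens when the error itself is maximised over transformations. The question matters because one sample typically serves several variables, each needing its own scale.

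A straight line with normal errors of variance $\sigma^2$ shows what is involved. Let $\bar x_s$ and $\bar x_r$ be the means of the regressor in and out of the sample, and put $S_{xx}=\sum_{j\in s}(x_j-\bar x_s)^2$.

1. Without a transformation, smearing gives the regression predictor. Its prediction mean squared error, divided by $(N-n)\sigma^2$, is $N/n+(N-n)(\bar x_r-\bar x_s)^2/S_{xx}$. Every sample balanced on the mean is optimal.
2. With a transformation, the individual smeared values matter. Adding residual $j$ to the fitted value of an unsampled unit $i$ gives a variable with variance $\sigma^2[1+\{(x_i-\bar x_s)^2-(x_j-\bar x_s)^2\}/S_{xx}]$. If this exceeds $\sigma^2$, a steep back-transformation can magnify the excess without limit. The excess is avoided only when the sample consists of the most extreme units.

The condition in the second case is the one that characterises D-optimal bounded designs (Wynn 1982; Fedorov 1989; Sahm and Schwabe 2001; see Pronzato and Wang 2021 for a recent account). We show that it is sufficient as well as necessary. Under it, the reduced spread of the smeared values saves enough variance to pay for the bias it causes, for every monotone transformation at once.

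The general theory of smearing (Duan 1983; Welsh and Zhou 2006; Ma and Welsh 2010), and of the related distribution function estimator (Chambers and Dunstan 1986; Chambers et al. 1992), is asymptotic and holds the transformation fixed. Later work on minimax design, such as Zhai and Wiens (2015) and Hu and Wiens (2026), maximises over departures in the mean and covariance. We know of no earlier finite sample bound for smearing that is uniform in the transformation, nor of a link between smearing and D-optimality.

In Sect. 2 we define the model and loss. The equivalence theorem and its extension to non-normal errors are in Sect. 3. We minimise the maximum loss over predictors and samples in Sect. 4, and consider two populations in Sect. 5. Proofs are collected in an Appendix.

## 2 A transformation model and its loss

We use the working model of Welsh and Wiens (2013),

$$Y_k=\gamma(U_k),\qquad U_k=\mathbf z_k^T\boldsymbol\theta+\sigma g_k^{1/2}\varepsilon_k,\qquad k=1,\dots,N,\tag{1}$$

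where $\mathbf z_k\in\mathbb R^p$ and $g_k>0$ are known, while $\boldsymbol\theta$ and $\sigma>0$ are not. The errors are independent and identically distributed, and are standard normal except in Theorem 2. The analyst knows $\gamma$ and observes $U_j$, $j\in s$. The designer knows only that $\gamma$ lies in one of the classes

$$\Gamma=\{\gamma:\mathbb R\to\mathbb R\text{ nondecreasing}\},\qquad \Gamma_c=\{\gamma\in\Gamma:\gamma'\text{ exists and is convex}\}.$$

For strictly increasing $\gamma$, observing $U_j$ is the same as observing $Y_j$. Step functions are admitted because they yield the estimator of Chambers and Dunstan (1986). The class $\Gamma_c$ contains $u$, $e^u$, $\sinh u$ and $u_+^a$ for $a\ge2$, where $u_+=\max(u,0)$. These correspond to the identity, logarithmic, inverse hyperbolic sine and root transformations.

Throughout, $p<n<N$, the index $j$ runs over the sample, and $i$ runs over the $m=N-n$ other units. Put $\mathbf w_k=g_k^{-1/2}\mathbf z_k$ and $\mathbf A=\sum_j\mathbf w_j\mathbf w_j^T$. Of the following conditions, the first is always assumed and the second only where stated.

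(C1) The matrix $\mathbf A$ is nonsingular, no $\mathbf z_k$ is zero, and $g_k=g_l$ whenever $\mathbf z_k=\mathbf z_l$.

(C2) There is a vector $\boldsymbol\beta_0$ with $\mathbf w_k^T\boldsymbol\beta_0=1$ for all $k$.

When $g_k$ is constant, (C2) says that the model has an intercept.

Let $\hat{\boldsymbol\theta}$ be the weighted least squares estimator, and let $r_j=g_j^{-1/2}(U_j-\mathbf z_j^T\hat{\boldsymbol\theta})$. The smearing predictor is

$$\hat T=\sum_jY_j+\sum_i\hat Y_i,\qquad \hat Y_i=n^{-1}\sum_j\gamma\big(\mathbf z_i^T\hat{\boldsymbol\theta}+g_i^{1/2}r_j\big).$$

A general predictor $\tilde T$ is any function of the observations, and may depend on $\gamma$. With $\mu_i=\mathrm E\,Y_i$ and $V_i=\mathrm{VAR}\,Y_i$, its loss is

$$\mathcal L=\frac{\mathrm E(\tilde T-T)^2}{\sum_iV_i}=1+\frac{\mathrm E\big(\tilde T-\sum_jY_j-\sum_i\mu_i\big)^2}{\sum_iV_i}.\tag{2}$$

The denominator is the mean squared error of the best predictor when all parameters are known. For a class $\Gamma_0$, the maximum loss $\mathcal R(\tilde T,\Gamma_0)$ is the supremum of (2) over all $\gamma\in\Gamma_0$, $\boldsymbol\theta$ and $\sigma$ with $0<\sum_iV_i<\infty$.

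Define $d_{kl}=\mathbf w_k^T\mathbf A^{-1}\mathbf w_l$, and call $d_k=d_{kk}$ the leverage of unit $k$, whether or not it is sampled. The matrix $\mathbf P=(d_{jl})_{j,l\in s}$ is an orthogonal projection, and $\sum_jd_j=p$. Let $\mathbf k_i=(d_{il})_{l\in s}$, and let $\mathbf q_j$ be column $j$ of $\mathbf I-\mathbf P$. Then $\mathbf P\mathbf k_i=\mathbf k_i$, $\|\mathbf k_i\|^2=d_i$ and $\|\mathbf q_j\|^2=1-d_j$. Writing $\boldsymbol\varepsilon$ for the vector of sample errors and $\phi_i(x)=\gamma(\mathbf z_i^T\boldsymbol\theta+\sigma g_i^{1/2}x)$, we have $Y_i=\phi_i(\varepsilon_i)$ and

$$\hat Y_i=n^{-1}\sum_j\phi_i(\mathbf u_{ij}^T\boldsymbol\varepsilon),\qquad \mathbf u_{ij}=\mathbf k_i+\mathbf q_j,\qquad v_{ij}=\|\mathbf u_{ij}\|^2=1+d_i-d_j>0.\tag{3}$$

Three lemmas control averages of this form. In them $Z$ is standard normal.

**Lemma 1** *Let $\mathbf e_k\in\mathbb R^n$ be finitely many unit vectors, and let $c_k\ge0$ satisfy $\sum_kc_k(\mathbf e_k^T\mathbf y)_+^2\le\Lambda\|\mathbf y\|^2$ for all $\mathbf y$. If $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I)$ and the $\psi_k$ are nondecreasing with $\mathrm E\,\psi_k(Z)^2<\infty$, then*

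$$\mathrm{VAR}\sum_kc_k\psi_k(\mathbf e_k^T\boldsymbol\varepsilon)\le\Lambda\sum_kc_k\mathrm{VAR}\,\psi_k(Z).$$

Without the positive part, and for arbitrary $\psi_k$, this is the eigenvalue bound of Guo and Zhang (2022). Monotonicity allows the smaller constant, which is the one attained in Sect. 4.

For a nondecreasing $\phi$, put $\mu(v)=\mathrm E\,\phi(\sqrt vZ)$ and $V(v)=\mathrm{VAR}\,\phi(\sqrt vZ)$. We write $\mu_i(v)$ and $V_i(v)$ when $\phi=\phi_i$.

**Lemma 2** *If $\phi\in\Gamma$, $\mathrm E\,\phi(Z)^2<\infty$ and $0<v\le1$, then $V(v)\le V(1)$ and*

$$\{\mu(1)-\mu(v)\}^2\le(1-v)\{V(1)-V(v)\}.$$

**Lemma 3** *If in addition $\phi\in\Gamma_c$, then $V(v)/v\le V(1)$ and*

$$\{\mu(1)-\mu(v)\}^2\le\tfrac12(1-v)\{V(1)-V(v)/v\}.$$

Thus shrinking the errors can move the mean of a monotone response only by also reducing its variance.

## 3 The maximum loss over transformations

We call $s$ *D-optimal* if its indicator vector maximises $\det\sum_k\xi_k\mathbf w_k\mathbf w_k^T$ over all weights $0\le\xi_k\le1$ with $\sum_k\xi_k=n$. This is stronger than maximising the determinant among samples alone. Let $p^*=p$ if (C2) holds, and $p^*=p+1$ otherwise.

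**Theorem 1** *The following are equivalent.*

*(a) The sample is D-optimal.*

*(b) $d_i\le d_j$ for all $i\notin s$ and $j\in s$.*

*(c) For all $\gamma\in\Gamma$, $\boldsymbol\theta$, $\sigma$ and $i\notin s$ with $V_i<\infty$,*

$$\mathrm E(\hat Y_i-\mu_i)^2\le\frac{p^*}{n}V_i.$$

*(d) $\mathcal R(\hat T,\Gamma)\le1+p^*m/n$.*

*(e) $\mathcal R(\hat T,\Gamma)<\infty$.*

*If $g_k$ is constant, or more generally an affine function of $\mathbf z_k$, these are also equivalent to*

*(f) $\mathcal R(\hat T,\{\exp\})<\infty$.*

The equivalence of (a) and (b) is the known result on bounded designs cited in Sect. 1. For the identity transformation under (C2), the inequality in (c) reads $d_i\le p/n$, which is the bound of Kiefer and Wolfowitz (1960). The constant $p^*/n$ cannot be reduced. The identity attains it when all leverages are equal and either (C2) holds or $\mathbf P\mathbf 1=\mathbf 0$.

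*Remark* When (b) fails, the lower bound used to prove that (f) fails grows like $\exp\{2\sigma^2g_i(d_i-d_j)\}$. A slight violation of (b) is therefore exposed by this bound only for very skewed responses.

Smearing is designed for errors that need not be normal, and the protection given by D-optimality extends to such errors.

**Theorem 2** *Suppose that the errors are distributed as $S^{1/2}Z$, where $S>0$ is independent of $Z$, $\mathrm E\,S=1$, and for some finite $\kappa$,*

$$\mathrm E(1/S)\le\kappa,\qquad \mathrm E(S\,1_{S>y})\le\kappa y\Pr(S>y)\quad\text{for }y\ge\tfrac12.\tag{4}$$

*There is an absolute constant $C$ such that, on every D-optimal sample, (c) and (d) hold with $C\kappa^2p$ in place of $p^*$. If $S$ is bounded, then $\mathcal R(\hat T,\Gamma)=\infty$ on every other sample.*

Condition (4) holds for contaminated normal errors, where $S$ takes two values. It also holds for Student errors on $\nu>2$ degrees of freedom, scaled to unit variance. In that case $\mathrm E(1/S)=\nu/(\nu-2)$, and the continuous function $\mathrm E(S\,1_{S>y})/\{y\Pr(S>y)\}$ has this same limit as $y\to\infty$.

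*Remark* We maximise over the transformation within the model (1). We do not maximise over the neighbourhoods of the mean, variance and correlation used by Welsh and Wiens (2013), and we do not treat an analyst who fits the wrong $\gamma$. Small departures in the mean are however harmless. With normal errors, suppose that $U_k$ is shifted by $f_k$, where $\sum_kf_k^2/g_k\le\tau^2\sigma^2$. The likelihood ratio has second moment at most $e^{\tau^2}$, so the mean absolute prediction error is at most $e^{\tau^2/2}$ times the root mean squared error under (1).

## 4 Minimising over predictors and samples

We return to normal errors. The best attainable performance is governed by

$$\lambda=\lambda(s)=\max_{\boldsymbol\beta\ne\mathbf 0}\frac{\sum_i(\mathbf w_i^T\boldsymbol\beta)_+^2}{\sum_j(\mathbf w_j^T\boldsymbol\beta)^2}=\max_{\|\mathbf y\|=1}\sum_i(\mathbf k_i^T\mathbf y)_+^2.\tag{5}$$

We always have $0<\lambda\le\sum_id_i$. Under (C2), the choice $\boldsymbol\beta=\boldsymbol\beta_0$ gives $\lambda\ge m/n$.

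**Theorem 3** *For any sample and any predictor $\tilde T$, even one that uses the value of $\sigma$:*

*(i) $\mathcal R(\tilde T,\Gamma)\ge1+\lambda$, and if $g_k$ is constant then $\mathcal R(\tilde T,\{u_+^2\})\ge1+\lambda$.*

*(ii) If $d_i>1$ for some $i\notin s$, then $\mathcal R(\tilde T,\Gamma)=\infty$.*

The smearing predictor uses neither $\sigma$ nor normality, and yet it can attain the bound in (i) exactly.

**Theorem 4** *Suppose that (C2) holds and $s$ is D-optimal.*

*(i) We have*

$$\mathcal R(\hat T,\Gamma_c)\le1+\max\Big\{\lambda,\ \tfrac12\Big(\frac{mp}n-\sum_id_i\Big)\Big\}.$$

*In particular, if $g_k$ is constant and $p\le3$, then*

$$\mathcal R(\hat T,\Gamma_c)=\mathcal R(\hat T,\{u_+^2\})=\inf_{\tilde T}\mathcal R(\tilde T,\Gamma_c)=1+\lambda.\tag{6}$$

*(ii) For every $p\ge4$ there is such a sample, from a population with constant $g_k$, for which $\mathcal R(\hat T,\{u_+^2\})>1+\lambda$.*

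*(iii) If $d^*=\max_jd_j<1$, then*

$$1+\lambda\le\mathcal R(\hat T,\Gamma)\le1+\lambda\,\frac{1+p^2/(2n)}{1-d^*}.$$

For a homoscedastic model with an intercept and at most two further regressors, Theorems 1 and 4 leave only two possibilities over $\Gamma_c$. Either the sample is D-optimal, smearing is exactly minimax and the square root is least favourable, or the maximum loss of smearing is infinite.

Finding the D-optimal weights is a concave maximisation problem, and (b) is a direct check on any candidate sample. For $p=1$ the $n$ units with largest $z_k^2/g_k$ always qualify. In general all optimal weight vectors may be fractional, as for a straight line fitted to two equally large groups with $n$ odd and $g_k$ constant. Then no sample of size $n$ protects $\hat T$.

This can be repaired by rescaling the residuals. Provided every $d_i\le1$, let $\check T=\sum_jY_j+\sum_i\check Y_i$, where

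$$\check Y_i=\sum_{j:\,d_j<1}\frac{1-d_j}{n-p}\;\gamma\Big\{\mathbf z_i^T\hat{\boldsymbol\theta}+g_i^{1/2}\Big(\frac{1-d_i}{1-d_j}\Big)^{1/2}r_j\Big\}.$$

Division by $(1-d_j)^{1/2}$ is standard in residual resampling (Davison and Hinkley 1997, Chap. 6), and exactly unbiased retransformation under normality goes back to Neyman and Scott (1960). Our concern is the maximum loss.

**Theorem 5** *If $d_i\le1$ for all $i\notin s$, then $\check T$ is unbiased and $\mathcal R(\check T,\Gamma)\le1+\lambda+m/(n-p)$. If (C2) also holds, then*

$$1+\lambda\le\mathcal R(\check T,\Gamma)\le1+\lambda\,\frac n{n-p}\Big\{1+\Big(\frac p{n-p}\Big)^{1/2}\Big\}^2.$$

So some predictor has finite maximum loss if and only if $\max_id_i\le1$. Such samples exist whenever $n\ge2p-1$. Indeed, exchanging units $j$ and $i$ multiplies $\det\mathbf A$ by $(1+d_i)(1-d_j)+d_{ij}^2$ (Fedorov 1972). For a sample of largest determinant this factor is at most one, and summing over $j$ gives $d_i\le p/(n-p+1)$.

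Under (C2), the joint problem is therefore solved, within a factor $1+O(\sqrt{p/n})$, by minimising $\lambda(s)$ subject to $\max_id_i\le1$ and using $\check T$. The lower limit $1+\lambda=N/n$ is reached by samples that are balanced on $\mathbf w\mathbf w^T$ in the sense of Royall and Herson (1973). A D-optimal sample has $\lambda\le pm/n$, so it loses at most a factor $p$.

*Remark* Our criterion is related to one term of the loss of Welsh and Wiens (2013). Take $g_k=1$, assume (C2), and let $\mathbf K$ have rows $\mathbf k_i^T$. Their matrix $\mathbf M$ then reduces to

$$N\mathbf M=(m/n)\,\mathrm{diag}(\mathbf I-\mathbf P,\mathbf 0)+(-\mathbf K,\mathbf I)^T(-\mathbf K,\mathbf I).$$

The summands have orthogonal ranges. Hence the largest eigenvalue of $N\mathbf M$ is $1+\bar\lambda$, where $\bar\lambda$ is (5) without the positive part. Considering $\pm\boldsymbol\beta$ shows that $\bar\lambda/2\le\lambda\le\bar\lambda$. The eigenvalue term, which they derived from misspecification of the mean, thus determines $\lambda$ within a factor of two.

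## 5 Two populations

First take a straight line with constant variance, in a population whose $x$-values are symmetric about zero. Let $n\ge4$ be even, and select the $n/2$ smallest and $n/2$ largest units. Then $d_k=1/n+x_k^2/S_{xx}$, so (b) holds. Also $\sum_i\mathbf w_i\mathbf w_i^T\le(m/n)\mathbf A$, so $\lambda=m/n$. By (6), the maximum loss of smearing over $\Gamma_c$ is exactly $N/n$, and by Theorem 3 no other combination of sample and predictor does better. Here the designer pays nothing for not knowing the transformation. Every other symmetric sample has the same loss for untransformed data, but its loss under the logarithm is unbounded if it omits a unit more extreme than one it includes.

Next consider the sugar farm population studied by Welsh and Wiens (2013), with $\mathbf z=(1,x)^T$ and $g=x$. Writing $a=\sum_jx_j$ and $b=\sum_j1/x_j$, the leverage at $x$ is

$$d(x)=\frac{a/x+bx-2n}{ab-n^2}.$$

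A sample is therefore D-optimal precisely when it consists of $n$ units farthest from $(a/b)^{1/2}$ on the logarithmic scale. Their published minimax sample has 16 farms with areas from 43 to 45 and 14 with areas from 143 to 280. For it $a=3187$, $b\approx0.4455$ and $(a/b)^{1/2}\approx84.6$. It fails (b), and hence (f), as soon as one farm with area below 50 is left unsampled.

They report that the weighted determinant is maximised by the 16 smallest and 14 largest farms. That sample is thus the candidate for D-optimality, although we have not checked (b) against the full population. The nearly identical design with 15 farms at each end ranked first and second among their ten designs in the two simulations with an intercept and a correctly specified transformation.

## Appendix: Derivations

*Proof of Lemma 1* For numbers $a_k\ge0$, put $\mathbf y=\sum_kc_ka_k\mathbf e_k$. Then

$$\|\mathbf y\|^2\le\sum_kc_ka_k(\mathbf e_k^T\mathbf y)_+\le\Big(\Lambda\sum_kc_ka_k^2\Big)^{1/2}\|\mathbf y\|,$$

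so that

$$\Big\|\sum_kc_ka_k\mathbf e_k\Big\|^2\le\Lambda\sum_kc_ka_k^2.\tag{7}$$

Expand $\psi_k=\sum_\ell b_{k\ell}H_\ell$ in orthonormal Hermite polynomials. For $0<t<1$, the function $\psi_{k,t}(x)=\mathrm E\,\psi_k(tx+\sqrt{1-t^2}Z)$ is smooth and nondecreasing, with derivative $\sum_{\ell\ge1}\sqrt\ell\,t^\ell b_{k\ell}H_{\ell-1}$. Take $a_k=\psi_{k,t}'(\mathbf e_k^T\boldsymbol\varepsilon)$ in (7). Since $\mathrm E\{H_\ell(\mathbf e_k^T\boldsymbol\varepsilon)H_{\ell'}(\mathbf e_{k'}^T\boldsymbol\varepsilon)\}=1_{\ell=\ell'}(\mathbf e_k^T\mathbf e_{k'})^\ell$, taking expectations gives

$$\sum_{\ell\ge1}\ell t^{2\ell}\,\mathrm{VAR}\sum_kc_kb_{k\ell}H_\ell(\mathbf e_k^T\boldsymbol\varepsilon)\le\Lambda\sum_{\ell\ge1}\ell t^{2\ell}\sum_kc_kb_{k\ell}^2.$$

All terms are non-negative. Integration against $2\,dt/t$ over $(0,1)$ replaces each $\ell t^{2\ell}$ by one, which is the assertion. □

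*Proof of Lemma 2* Let $v<1$. The $N(0,v)$ density is at most $v^{-1/2}$ times the $N(0,1)$ density, so the moments are finite. Put $G(a)=\Pr(Z>|a|)$, $G_v(a)=\Pr(\sqrt vZ>|a|)$ and $\Delta=G-G_v\ge0$. Representing $\phi$ as a mixture of unit steps gives

$$\mu(1)-\mu(v)=I_+-I_-,\qquad V(1)-V(v)=\iint D(a,b)\,d\phi(a)\,d\phi(b).$$

Here $I_+$ and $I_-$ are the integrals of $\Delta\,d\phi$ over $[0,\infty)$ and $(-\infty,0)$. The kernel $D(a,b)$ is the covariance of the steps at $a$ and $b$ under $N(0,1)$, less their covariance under $N(0,v)$.

If $a$ and $b$ lie in different half-lines, then $D=G(a)G(b)-G_v(a)G_v(b)\ge0$. If they lie in the same half-line and $|a|\le|b|$, then

$$D=G(b)\{1-G(a)\}-G_v(b)\{1-G_v(a)\}=\Delta(b)\{1-G(a)\}-G_v(b)\Delta(a).$$

The ratio of the $N(0,v)$ density to the $N(0,1)$ density decreases on $[0,\infty)$, and hence so does $G_v/G$. Thus $G_v(b)\Delta(a)\le G_v(a)\Delta(b)$, and

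$$D\ge\Delta(b)\{1-G(a)-G_v(a)\}.$$

Concavity of the normal distribution function on $[0,\infty)$ gives $\frac12-G(a)\ge\sqrt v\{\frac12-G_v(a)\}$. Therefore

$$\Delta(a)\le(1-\sqrt v)\{\tfrac12-G_v(a)\}\le(1-v)\{1-G(a)-G_v(a)\},$$

and $(1-v)D\ge\Delta(a)\Delta(b)$. On integrating, $(1-v)\{V(1)-V(v)\}\ge I_+^2+I_-^2\ge(I_+-I_-)^2$. □

*Proof of Lemma 3* Put $\chi=\phi'$, and suppose first that $\chi$ is smooth with $\chi'$ and $\chi''$ bounded. Let $(X,X_t)$ be centred bivariate normal with variances $v$ and correlation $t\in[0,1]$. The Hermite expansion gives the standard identity

$$W(v):=V(v)/v=\int_0^1\mathrm E\{\chi(X)\chi(X_t)\}\,dt.$$

By the heat equation, $\mu'(v)=\frac12\mathrm E\,\chi'(X)$ and

$$\frac{\partial}{\partial v}\mathrm E\{\chi(X)\chi(X_t)\}=\mathrm E\{\chi''(X)\chi(X_t)\}+t\,\mathrm E\{\chi'(X)\chi'(X_t)\}.$$

The first term is non-negative because $\chi\ge0$ and $\chi''\ge0$. By the Hermite expansion again, the second is at least $t\{\mathrm E\,\chi'(X)\}^2$. Hence $W'\ge2(\mu')^2$, and

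$$\{\mu(1)-\mu(v)\}^2\le(1-v)\int_v^1(\mu')^2\le\tfrac12(1-v)\{W(1)-W(v)\}.$$

A general $\chi$ is the increasing limit, as $L\to\infty$, of the non-negative convex Lipschitz functions $\inf_y\{\chi(y)+L|x-y|\}$. Each of these is the uniform limit of its convolutions with normal densities, to which the argument above applies. At both steps the primitives, taken from zero, converge in mean square under $N(0,1)$, and so under $N(0,v)$. The inequalities pass to the limit. □

*Proof of Theorem 1* **(a)⇔(b).** The logarithm of the determinant is concave in $(\xi_k)$, with gradient $(d_k)$ at the indicator of $s$. That indicator is thus optimal if and only if it maximises $\sum_k\xi_kd_k$, which is (b).

**(b)⇒(c).** Fix $i$ and a unit vector $\mathbf y$. From (3),

$$\sum_j(\mathbf u_{ij}^T\mathbf y)^2=\|(\mathbf k_i^T\mathbf y)\mathbf 1+(\mathbf I-\mathbf P)\mathbf y\|^2\le\big\{\sqrt{nd_i}\,\|\mathbf P\mathbf y\|+\|(\mathbf I-\mathbf P)\mathbf y\|\big\}^2\le nd_i+1.$$

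Under (C2) we have $\mathbf P\mathbf 1=\mathbf 1$ and $\mathbf k_i^T\mathbf 1=1$, whence $nd_i\ge1$. The two vectors inside the first norm are then orthogonal, and the bound improves to $nd_i$. In either case the sum is at most $nd_i+p^*-p$.

By (b), $v_{ij}\le1$. Since $(\mathbf u_{ij}^T\mathbf y)^2\le v_{ij}$ and $\sum_j(1-v_{ij})=p-nd_i$,

$$\sum_j\frac{(\mathbf u_{ij}^T\mathbf y)^2}{v_{ij}}=\sum_j(\mathbf u_{ij}^T\mathbf y)^2+\sum_j(1-v_{ij})\frac{(\mathbf u_{ij}^T\mathbf y)^2}{v_{ij}}\le p^*.$$

Put $\bar V_i=n^{-1}\sum_jV_i(v_{ij})$. Lemma 1, with unit vectors $\mathbf u_{ij}/\sqrt{v_{ij}}$ and weights $1/n$, gives $\mathrm{VAR}\,\hat Y_i\le(p^*/n)\bar V_i$. Lemma 2 and the Cauchy–Schwarz inequality give

$$(\mathrm E\,\hat Y_i-\mu_i)^2\le\Big\{n^{-1}\sum_j(1-v_{ij})\Big\}(V_i-\bar V_i)\le\frac{p^*}n(V_i-\bar V_i).$$

Adding the two bounds proves (c).

**(c)⇒(d)⇒(e).** Use $\{\sum_i(\hat Y_i-\mu_i)\}^2\le m\sum_i(\hat Y_i-\mu_i)^2$ in (2).

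**(e)⇒(b).** Suppose that $v_{ij}>1$. Choose $\boldsymbol\theta_0$ so that distinct vectors $\mathbf z_k$ give distinct values $\mathbf z_k^T\boldsymbol\theta_0$, and take

$$\gamma(u)=1_{u>\mathbf z_i^T\boldsymbol\theta_0},\qquad\boldsymbol\theta=\boldsymbol\theta_0-\sigma t\,\mathbf A^{-1}\mathbf w_i/d_i.\tag{8}$$

Then $\phi_i(x)=1_{x>t}$. By (C1), the $m_i\ge1$ unsampled units with regressor $\mathbf z_i$ share this function and the value $\hat Y_i$. For each other unsampled unit, $Y_k$ and $\hat Y_k$ converge boundedly to a common constant as $\sigma\to0$ with $t$ fixed. With $\pi_t=\Pr(\varepsilon_1>t)$, it follows that

$$\mathcal R(\hat T,\Gamma)\ge\frac{m_i\,\mathrm E(\hat Y_i-\pi_t)^2}{\pi_t(1-\pi_t)}\ge\frac{\Pr(\mathbf u_{ij}^T\boldsymbol\varepsilon>t)}{2n^2\pi_t}-\pi_t,\tag{9}$$

where we used $(x-y)^2\ge x^2/2-y^2$. The right side tends to infinity with $t$, because $v_{ij}>1$. By bounded convergence, smooth strictly increasing approximations to the step give the same conclusion.

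**(e)⇒(f)⇒(b).** The first implication is immediate. For the second, let $g_k=c+\mathbf z_k^T\boldsymbol\eta$, and take $\gamma=\exp$ and $\boldsymbol\theta=-\sigma^2\boldsymbol\eta$. Then $\mathrm E\,Y_k^2=B:=e^{2c\sigma^2}$ for every $k$. Thus the sum of the unsampled variances is at most $mB$, and the squared sum of the unsampled means is at most $m^2B$. The summand $(i,j)$ of the predictor has second moment $n^{-2}B\exp\{2\sigma^2g_i(d_i-d_j)\}$, and all summands are positive. Therefore

$$\mathcal L\ge\frac{\exp\{2\sigma^2g_i(d_i-d_j)\}}{2mn^2}-m,$$

which is unbounded in $\sigma$ if $d_i>d_j$. □

*Proof of Theorem 2* Note that $\kappa\ge1$. Fix $i$, drop it from $\phi_i$, $\mathbf u_{ij}$ and $v_{ij}$, and subtract a constant so that $\phi(0)=0$. The function $\Psi(t)=\mathrm E\,\phi(\sqrt tZ)^2$ is nondecreasing, and $V(t)\le\Psi(t)$. Zero is a median of $\phi(\varepsilon_i)$, so $B:=\mathrm E\,\Psi(S)\le2V_i$. Write $\varepsilon_l=S_l^{1/2}Z_l$.

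We first show that, for any convex combination $\bar S=\sum_l\alpha_lS_l$ and any $l$,

$$\mathrm E\{\Psi(\bar S)S_l/\bar S\}\le C_0B,\qquad C_0=28\kappa^2.\tag{10}$$

Let $Q(x)=\Pr(xZ^2>3)$, with $Q(\infty)=1$. Each set $\{\phi^2>a\}$ consists of at most two half-lines, one on each side of zero. Hence $\Psi$ is a mixture of the functions $t\mapsto Q(t/y)$, $y\ge0$, and it suffices to prove (10) for these. Differentiation shows that $Q$ is convex on $[0,1]$ and concave on $[1,\infty)$. Also $Q(1)>1/13$ and $Q'(1)<1$.

Suppose that $y\le\frac12$. The left side of (10) is at most $\mathrm E(S_l/\bar S)\le\sum_k\alpha_k\mathrm E(S_l/S_k)\le\kappa$. Since $\mathrm E(S\,1_{S>1/2})\ge\frac12$, (4) gives $\Pr(S>\frac12)\ge1/\kappa$. Hence $\mathrm E\,Q(S/y)\ge1/(13\kappa)$, and (10) holds.

Suppose that $y>\frac12$. Let $\tilde Q$ equal $Q$ on $[0,1]$ and continue along the tangent at 1. Then $\tilde Q$ is convex, $\tilde Q(0)=0$, and $Q(x)\le\tilde Q(x)\le Q(x)+x1_{x>1}$. As $\tilde Q(x)/x$ is nondecreasing, $\tilde Q(a)b/a\le\tilde Q(a)+\tilde Q(b)$ for $a,b>0$. Jensen's inequality and (4) now give

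$$\mathrm E\{Q(\bar S/y)S_l/\bar S\}\le2\,\mathrm E\,\tilde Q(S/y)\le2\{\mathrm E\,Q(S/y)+\kappa\Pr(S>y)\}\le2(1+13\kappa)\,\mathrm E\,Q(S/y).$$

This proves (10).

Now let $s$ be D-optimal, and denote the entries of $\mathbf u_j$ by $u_{jl}$. Given $\mathbf S=(S_l)_{l\in s}$, we have $\mathbf u_j^T\boldsymbol\varepsilon=(S_j')^{1/2}\mathbf e_j^T\mathbf Z$. Here $S_j'=\sum_lu_{jl}^2S_l$, and $\mathbf e_j$ is the unit vector with entries $u_{jl}(S_l/S_j')^{1/2}$. Put $\rho_j=1-u_{jj}^2S_j/S_j'$. Since $u_{jj}=1+d_{ij}-d_j$ and $|d_{ij}|\le(d_id_j)^{1/2}\le d_j$,

$$1-u_{jj}^2/v_j\le1-u_{jj}^2\le2(1-u_{jj})\le4d_j.$$

Apply (10) with $\alpha_l=u_{jl}^2/v_j$, for which $S_j'\le\bar S$ and $\rho_j=\sum_{l\ne j}\alpha_lS_l/\bar S$. Summing with weights $\alpha_l$, first over all $l$ and then over $l\ne j$, yields

$$\mathrm E\,V(S_j')\le C_0B,\qquad\mathrm E\{\rho_jV(S_j')\}\le4d_jC_0B.\tag{11}$$

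For the conditional variance, note that

$$(\mathbf e_j^T\mathbf y)^2\le(|y_j|+\rho_j^{1/2}\|\mathbf y\|)^2\le(1+n\rho_j)(y_j^2+\|\mathbf y\|^2/n).$$

Lemma 1 therefore applies with $c_j=(1+n\rho_j)^{-1}$, $\Lambda=2$ and $\psi_j(x)=\phi\{(S_j')^{1/2}x\}/(nc_j)$. With (11) it gives

$$\mathrm E\,\mathrm{VAR}(\hat Y_i\mid\mathbf S)\le2n^{-2}\sum_j\mathrm E\{(1+n\rho_j)V(S_j')\}\le10C_0Bp/n.$$

The conditional mean is $n^{-1}\sum_j\mu(S_j')$. After rescaling, Lemma 2 gives $\{\mu(t')-\mu(t)\}^2\le(1-t/t')V(t')$ for $t\le t'$. We have $S_j'/S_j\ge u_{jj}^2\ge1-4d_j$ and $S_j/S_j'\ge1-\rho_j$. Whichever of $S_j$ and $S_j'$ is larger, it follows that

$$\{\mu(S_j')-\mu(S_j)\}^2\le4d_jV(S_j)+\rho_jV(S_j').$$

By (11) and convexity, $n^{-1}\sum_j\{\mu(S_j')-\mu(S_j)\}$ has second moment at most $8C_0Bp/n$. Finally, $n^{-1}\sum_j\mu(S_j)$ has mean $\mu_i$ and variance at most $B/n$. Combining these bounds gives $\mathrm E(\hat Y_i-\mu_i)^2\le28C_0Bp/n$. This is the required version of (c), and (d) follows as before.

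For the converse, let $b$ be the essential supremum of $S$, and suppose that $v_{ij}>1$. Choose $b'<b$ with $b'v_{ij}>b$. For $t>0$,

$$\Pr(\mathbf u_{ij}^T\boldsymbol\varepsilon>t)\ge\Pr(S>b')^n\Pr\{(b'v_{ij})^{1/2}Z>t\},\qquad\pi_t\le\Pr(b^{1/2}Z>t).$$

The bound (9) did not use normality, and its right side again tends to infinity. □

*Proof of Theorem 3* (i) Let $\boldsymbol\beta$ attain (5), with $\boldsymbol\beta^T\mathbf A\boldsymbol\beta=1$. Choose $\boldsymbol\theta_0$ and $\gamma$ such that $\gamma'$ is non-negative and Lipschitz, and

$$\gamma'(\mathbf z_i^T\boldsymbol\theta_0)=(\mathbf z_i^T\boldsymbol\beta)_+/g_i\quad\text{for all }i\notin s.$$

By (C1) this can be done by taking $\boldsymbol\theta_0$ as in (8) and interpolating linearly. If $g_k=g$ is constant, we may instead take $\gamma(u)=u_+^2$ and $\boldsymbol\theta_0=\boldsymbol\beta/(2g)$.

Consider $\boldsymbol\theta=\boldsymbol\theta_0+t\boldsymbol\beta$ for $|t|\le\sigma^{1/2}$, and put $\tau(t)=\sum_i\mu_i$. As $\sigma\to0$, uniformly in these $t$,

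$$\tau'(t)=\sum_i\mathbf z_i^T\boldsymbol\beta\,\mathrm E\,\gamma'(U_i)\to\lambda,\qquad\sigma^{-2}\sum_iV_i\to\sum_ig_i\gamma'(\mathbf z_i^T\boldsymbol\theta_0)^2=\lambda.$$

The Fisher information for $t$ is $I=\sigma^{-2}$. A squared cosine prior density on $|t|\le\sigma^{1/2}$, vanishing at the endpoints, has information $I_0=O(\sigma^{-1})$. The van Trees inequality (Gill and Levit 1995) states that every estimator of $\tau(t)$ has Bayes mean squared error at least $\{\mathrm E\,\tau'(t)\}^2/(I+I_0)$. Here this equals $\sigma^2\{\lambda^2+o(1)\}$, and (2) gives the result.

(ii) Use (8) with the two values $t$ and $-t$, where $t>0$. The observations $U_j/(\sigma g_j^{1/2})$ have identity covariance, and their two mean vectors are a distance $2t/\sqrt{d_i}$ apart. Any test between them has an error probability of at least $\Pr(Z>t/\sqrt{d_i})$ at one of the two points. As $\sigma\to0$, the difference between the two values of $\sum_{k\notin s}\mu_k$ tends to $m_i(1-2\pi_t)$. At both points $\sum_{k\notin s}V_k\to m_i\pi_t(1-\pi_t)$. Testing by the value nearer to the estimate shows that

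$$\mathcal R(\tilde T,\Gamma)\ge\frac{m_i(1-2\pi_t)^2\Pr(Z>t/\sqrt{d_i})}{4\Pr(Z>t)}.$$

This tends to infinity with $t$ when $d_i>1$. □

*Proof of Theorem 4* Under (C2), $\mathbf k_i^T\mathbf 1=1$. For any random variable $\zeta$ with mean zero, (5) therefore gives

$$\sum_i\mathrm E(\mathbf k_i^T\mathbf y+\zeta)_+^2=\mathrm E\sum_i\{\mathbf k_i^T(\mathbf P\mathbf y+\zeta\mathbf 1)\}_+^2\le\lambda\big(\|\mathbf P\mathbf y\|^2+n\,\mathrm E\,\zeta^2\big).\tag{12}$$

Take $\zeta=\mathbf q_J^T\mathbf y$, with $J$ uniform on $s$. Its mean is zero because $\mathbf P\mathbf 1=\mathbf 1$, and $n\,\mathrm E\,\zeta^2=\|(\mathbf I-\mathbf P)\mathbf y\|^2$. Thus

$$n^{-1}\sum_{i,j}(\mathbf u_{ij}^T\mathbf y)_+^2\le\lambda\|\mathbf y\|^2.\tag{13}$$

(i) Put $\bar W=n^{-1}\sum_{i,j}V_i(v_{ij})/v_{ij}$. Apply Lemma 1 with unit vectors $\mathbf u_{ij}/\sqrt{v_{ij}}$, weights $v_{ij}/n$ and functions $\phi_i(\sqrt{v_{ij}}\,x)/v_{ij}$. By (13), $\mathrm{VAR}\sum_i\hat Y_i\le\lambda\bar W$. Lemma 3 shows that $\bar W\le\sum_iV_i$ and, with the Cauchy–Schwarz inequality, that

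$$\Big\{\sum_i(\mathrm E\,\hat Y_i-\mu_i)\Big\}^2\le\frac1{2n}\sum_{i,j}(1-v_{ij})\cdot\Big(\sum_iV_i-\bar W\Big)=\frac12\Big(\frac{mp}n-\sum_id_i\Big)\Big(\sum_iV_i-\bar W\Big).$$

Adding gives the stated bound. Since $\sum_id_i\ge\lambda\ge m/n$, the second entry of the maximum is at most $(p-1)\lambda/2$. This does not exceed $\lambda$ when $p\le3$, and Theorem 3(i) completes the proof of (6).

(ii) Let $q=p-1\ge3$, $g_k=1$ and $\mathbf z^T=(1,\mathbf x^T)$. Place $n=2q$ sampled units at the coordinate vectors of $\mathbb R^q$ and their negatives, and one unsampled unit at the origin. Then $d_j=p/n$ and $d_i=\lambda=1/n$, so the sample is D-optimal.

Take $\sigma=1$, $\boldsymbol\theta=(a,0,\dots,0)^T$ and, for the moment, $\gamma(u)=u^2$. The vector $\mathbf X=(\mathbf u_{ij}^T\boldsymbol\varepsilon)_{j\in s}$ is the projection of $\boldsymbol\varepsilon$ orthogonal to the $q$ slope columns. Hence $\hat Y_i-\mu_i=2a\bar\varepsilon+\|\mathbf X\|^2/n-1$, where $\bar\varepsilon$ is the mean sample error and $\|\mathbf X\|^2\sim\chi^2_{n-q}$ is uncorrelated with it. As $V_i=4a^2+2$,

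$$\mathrm E(\hat Y_i-\mu_i)^2=\frac{4a^2}n+\frac{2(n-q)+q^2}{n^2}=\lambda V_i+\frac{q(q-2)}{n^2}.$$

Replacing $u^2$ by $u_+^2$ changes the mean squared error and $V_i$ by amounts that vanish exponentially as $a\to\infty$. Since $q(q-2)>0$, the loss exceeds $1+\lambda$ for large $a$.

(iii) The lower bound is Theorem 3(i). Since $1-d^*\le v_{ij}\le1$, Lemmas 1 and 2 with (13) give

$$\mathrm{VAR}\sum_i\hat Y_i\le\frac\lambda{1-d^*}\sum_iV_i.$$

Put $\delta=1-v_{ij}\in[0,d_j]$. The likelihood ratio of $N(0,v_{ij})$ to $N(0,1)$ has variance $(1-\delta^2)^{-1/2}-1\le\delta^2/\{2(1-\delta^2)\}$ under the latter. By the Cauchy–Schwarz inequality,

$$|\mu_i(v_{ij})-\mu_i|\le d_j\Big\{\frac{V_i}{2(1-d^*)}\Big\}^{1/2}.$$

The squared bias of $\sum_i\hat Y_i$ is therefore at most $mp^2\sum_iV_i/\{2n^2(1-d^*)\}$. Now use $m/n\le\lambda$. □

*Proof of Theorem 5* Put $b_k=(1-d_k)^{1/2}$. Then $\check Y_i$ is the average, with weights $b_j^2/(n-p)$ summing to one, of the variables $\phi_i(\mathbf e_{ij}^T\boldsymbol\varepsilon)$, where $\mathbf e_{ij}=\mathbf k_i+b_i\mathbf q_j/b_j$. These are unit vectors, so $\mathrm E\,\check Y_i=\mu_i$.

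Fix a unit vector $\mathbf y$. Let $J$ take the value $j$ with probability $b_j^2/(n-p)$, and put $\zeta=\mathbf q_J^T\mathbf y/b_J$. Then $\mathrm E\,\zeta^2=\|(\mathbf I-\mathbf P)\mathbf y\|^2/(n-p)$. By Lemma 1 and (2), the loss is at most one plus the maximum over $\mathbf y$ of

$$F=\sum_i\mathrm E(\mathbf k_i^T\mathbf y+b_i\zeta)_+^2.$$

The triangle inequality gives $F^{1/2}\le\lambda^{1/2}\|\mathbf P\mathbf y\|+(m\,\mathrm E\,\zeta^2)^{1/2}$. Hence $F\le\lambda+m/(n-p)$, which is the first bound.

Under (C2), $\sum_j\mathbf q_j=\mathbf 0$. Since $|b_j-1|\le d_j$ and $\sum_jd_j^2\le p$,

$$|\mathrm E\,\zeta|=\frac{|\sum_j(b_j-1)\mathbf q_j^T\mathbf y|}{n-p}\le\frac{\sqrt p}{n-p}.$$

Let $\zeta_0=\zeta-\mathrm E\,\zeta$. The function $b\mapsto\mathrm E(a+b\zeta_0)_+^2$ is convex and is minimised at zero, so replacing $b_i$ by one cannot decrease it. The triangle inequality and (12) now give

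$$F^{1/2}\le\Big\{\sum_i\mathrm E(\mathbf k_i^T\mathbf y+\zeta_0)_+^2\Big\}^{1/2}+\sqrt m\,|\mathrm E\,\zeta|\le\Big(\frac{\lambda n}{n-p}\Big)^{1/2}+\frac{\sqrt{mp}}{n-p}.$$

Substituting $m\le n\lambda$ yields the second upper bound. The lower bound is Theorem 3(i). □
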